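\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Q}{{\rm Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\done}{\hfill$\blacksquare$\par}
\newcommand{\later}{\noindent\textit{Proof.} Deferred to the appendix.\done}
\newcommand{\pf}[1]{\par\medskip\noindent\textit{Proof of #1.}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Property}{Property}
\newtheorem{Remark}{Remark}

\begin{document}
\allowdisplaybreaks
\title{\LARGE A Short Proof of the Local Optimality of Slopey Quantizers for Witsenhausen's Problem at Large Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ajorlou and Jadbabaie identified a class of near piecewise-linear strategies for Witsenhausen's problem that is invariant under best responses and contains a local minimum of the cost in the supremum norm. Their hypotheses are a state with standard deviation $\sigma\geq300$, a control weight $r$ with $\frac12\leq r\sigma^2\leq1$, and at least $51$ well-separated levels. We give a much shorter proof with the same hypotheses and constants. It replaces the pointwise analysis of the second controller and its derivative by two integral estimates. As in the original proof, smoothness is obtained up to a cutoff far inside the two unbounded segments; we show that invariance fails if smoothness is demanded beyond it. We also reduce the guaranteed ratio between the best of these local minima and the optimal cost, as $\sigma\to\infty$, from $27.8$ to $2\sqrt3$.
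\end{abstract}

\section{Introduction}
Witsenhausen \cite{Wit} discovered that two controllers with different information may do best with nonlinear laws, even when the dynamics are linear, the cost is quadratic and the noise is Gaussian. Quantization can beat every linear law by an unbounded factor \cite{MS}, and the better of the two is always within a constant factor of the optimum \cite{GPS}. Numerical searches (\cite{BPZ,LLH}) return staircases with slightly tilted steps, known as \emph{slopey quantizers}.

Several structural facts about the optimum are now available. The optimal first stage is strictly increasing and has an analytic left inverse \cite{WV}. Recent preprints determine when it is linear \cite{LL} and exclude closed forms otherwise \cite{ET}. At the benchmark parameters $k=0.2$, $\sigma=5$, a computer-assisted argument shows that it has sloping steps near the origin \cite{QSDL}.

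For large variance, Ajorlou and Jadbabaie \cite{AJ} treated the problem as a game between a leader and a follower. They showed that a class of slopey perturbations of the optimal mean-square quantizer is invariant under best responses, and deduced the existence of local minima whose cost is asymptotically within a factor $27.8$ of the optimum. We know of no other proof of these results. Theirs uses seventeen lemmas and a numerically computed quantizer. Much of it is spent following the follower's strategy and its derivative through each transition between levels, and again through the tail.

In this paper we prove both theorems of \cite{AJ} without describing the transitions. The leader sees the follower's strategy only through a Gaussian average, so all derivatives can be placed on the Gaussian kernel. Near a given level, we split the follower's estimate into the contribution of that level's own segment and the rest. An exact identity bounds the first part in $L^2$, and one weighted $L^1$ estimate bounds the second. Both apply to bounded and unbounded segments alike. They show that the leader's estimation loss is almost a parabola near each level, and this determines the slopes, fixed points and endpoints of her best response. A monotonicity property of the optimal quantizer replaces its numerical computation.

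The outer frame of the invariance proof is that of \cite{AJ}. From there we take the class of strategies, the description of fixed points as minimizers of the estimation loss, the envelope argument for endpoints, the contraction of centroids, and the compactness step, which goes back to \cite{Wit}. The $L^2$ identity is the standard second-moment computation for Gaussian mixtures \cite{IS}.

Two points need more care than they receive in \cite{AJ}. One is the range on which strategies are smooth (Remark~\ref{rem}). The other is local optimality. It is argued there by mapping a perturbed strategy back into the invariant class, but that class contains only odd functions, and a perturbation need not be odd. We compare the leader's loss directly with the follower's gain from refitting, which covers all perturbations. The formula for this gain also appears in \cite[(2.4)]{QSDL}. Finally, our lower bound on the optimal cost uses Le Cam's two-point method \cite{LeCam}; the same tradeoff between the errors at two actions is exploited in \cite{QSDL}.

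\section{Model}
Let $\theta\sim N(0,\sigma^2)$ and $Z\sim N(0,1)$ be independent, with densities $\phi_\sigma$ and $\phi$, and let $\bar\Phi(y)=\Prob[Z>y]$. The leader observes $\theta$ and plays $X=f(\theta)$. The follower observes $s=X+Z$ and plays $g(s)$. (In \cite{AJ}, $f,g,r$ are called $a_L,a_F,r_L$.) For $0<r<1$, put
\begin{align}
J(a)&=\int (g(s)-a)^2\phi(s-a)\,ds,\nonumber\\
\ell(\theta,a)&=r(\theta-a)^2+(1-r)J(a),\qquad U(f,g)=\E\,\ell(\theta,f(\theta)).\label{cost}
\end{align}
Then $U/(1-r)$ is Witsenhausen's cost with $k^2=r/(1-r)$, and $-U$ is the leader's expected payoff.

The follower minimizes her mean-square error, so her best response is
\begin{equation}\label{bayes}
g(s)=\E[X|s]=\frac{\E[X\phi(s-X)]}{\E[\phi(s-X)]},\qquad\text{with}\quad g'(s)=\Var[X|s].
\end{equation}
The leader's best response to this $g$ selects a minimizer $\tilde f(\theta)$ of $\ell(\theta,\cdot)$, with ties broken away from zero. The map $f\mapsto\tilde f$ is the \emph{best response operator}. A pair $(f,g)$ is an \emph{equilibrium} if \eqref{bayes} holds and $f(\theta)$ minimizes $\ell(\theta,\cdot)$ for every $\theta$. Since every observation has positive density, these are the perfect Bayesian equilibria in pure strategies.

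\section{Nonlinear Equilibria}
The $(2m+1)$-level quantizer of $\theta$ with least mean-square error is unique, hence symmetric (\cite{Lloyd,Tru}). Denote its levels by $c_k^\Q$, $|k|\leq m$, and its cells by $B_k^\Q$. Each level is the centroid of its cell. For $1\leq k\leq m$, the thresholds are $b_k^\Q=(c_{k-1}^\Q+c_k^\Q)/2$ and the half-steps are $x_k^\Q=(c_k^\Q-c_{k-1}^\Q)/2$.

\begin{Lemma}\label{base}
Let $m\geq25$.
\begin{enumerate}
\item[i)] $x_k^\Q$ is nondecreasing in $k$, and $x_k^\Q\phi_\sigma(b_k^\Q)^{1/3}$ is nonincreasing in $k$.
\item[ii)] $x_m^\Q<0.27\sigma$ and $0.92\sigma^2\leq c_m^\Q x_m^\Q\leq\sigma^2$.
\item[iii)] $x_1^\Q>0.04\sigma$ when $m=25$, and $\liminf_{m\to\infty}2mx_1^\Q/\sigma\geq\sqrt{3\pi/2}$.
\end{enumerate}
\end{Lemma}
\later

Put $\eps=r^2\sigma^2$, $\underline r=r(1-\eps/2)$ and $\bar r=r(1+\eps/2)$. Following \cite{AJ}, let $A^m$ be the set of odd increasing functions $f$ with the next three properties.

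\begin{Property}\label{p1}
There are endpoints $0<b_1<\dots<b_m<b_{m+1}=\infty$ such that $f$ has exactly one fixed point $c_k$ in each of the segments $B_0=(-b_1,b_1)$, $B_k=[b_k,b_{k+1})$ and $B_{-k}=-B_k$. Moreover, $f$ is smooth on each \emph{core}
\[
C_k=B_k\cap(-T,T),\qquad\text{where } T=c_m+\sqrt e\,\sigma(x_m^\Q+3).
\]
\end{Property}
\begin{Property}\label{p2}
$|b_k-\frac{c_{k-1}+c_k}{2}|\leq0.1r$ and $|c_k-c_k^\Q|\leq2.9$ for $1\leq k\leq m$.
\end{Property}
\begin{Property}\label{p3}
$\underline r\leq f'\leq\bar r$ on each core, and $f(\theta)\leq c_m+3r(\theta-c_m)$ for $\theta\geq T$.
\end{Property}

The admissible numbers of levels are given by $M(\sigma)=\{m\geq25: x_1^\Q>2\sqrt{2\ln\sigma}+5\}$.

\begin{Theorem}\label{thm1}
Let $\sigma\geq300$ and $\frac12\leq r\sigma^2\leq1$. Then $25\in M(\sigma)$. For each $m\in M(\sigma)$, the set $A^m$ is nonempty and the best response operator maps it into itself. Furthermore, there is an equilibrium $(f^*,g^*)$ such that
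\begin{enumerate}
\item[i)] $f^*\in A^m$, and
\item[ii)] $U(f^*,g^*)\leq U(f,g)$ for all $f\in A^m$ and all measurable $g$.
\end{enumerate}
\end{Theorem}
\later

\begin{Remark}\label{rem}
The wording of Property~1 in \cite{AJ} asks for smoothness on all of $B_{\pm m}$, although beyond $T$ only the linear bound of Property~\ref{p3} is verified there \cite[Lemma~14]{AJ}. We have defined the class that this verification concerns, and we do not assert that $f^*$ is smooth beyond $T$. The correction is necessary: with smoothness required on all of $B_{\pm m}$, the class is not invariant. A counterexample closes the appendix.
\end{Remark}

\section{Local Minima and Their Asymptotic Cost}
At an equilibrium neither player can lower $U$ alone. For equilibria in $A^m$, they cannot lower it together either, as long as the leader's move is small.

\begin{Lemma}\label{local}
Under the hypotheses of Theorem~\ref{thm1}, let $(f,g)$ be any equilibrium with $f\in A^m$. There is $\eta>0$ such that $U(f+h,\hat g)\geq U(f,g)$ for all measurable $h,\hat g$ with $\|h\|_\infty\leq\eta$.
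\end{Lemma}
\later

Let $D_m$ be the mean-square error of the optimal $(2m+1)$-level quantizer. The Panter--Dite formula (\cite{PD}; see \cite[Theorem~6.2]{GL} for a proof) states that
\begin{equation}\label{PD}
\lim_{m\to\infty}(2m+1)^2D_m/\sigma^2=\sqrt3\,\pi/2 .
\end{equation}

\begin{Lemma}\label{upper}
Every equilibrium as in Lemma~\ref{local} satisfies $U(f,g)\leq r(\sqrt{D_m}+3)^2+r^2$.
\end{Lemma}
\later

We compare this with the infimum $U^*$ of $U$ over all measurable pairs.

\begin{Lemma}\label{lower}
As $\sigma\to\infty$ with $\frac12\leq r\sigma^2\leq1$, we have $U^*\geq(\frac43-o(1))\,r\ln\sigma$.
\end{Lemma}
\later

\begin{Theorem}\label{thm2}
Each equilibrium $(f^*,g^*)$ of Theorem~\ref{thm1} is a local minimum of $U$ in the sense of Lemma~\ref{local}. As $\sigma\to\infty$ with $\frac12\leq r\sigma^2\leq1$,
\[
\min_{m\in M(\sigma)}U(f^*,g^*)\leq(1+o(1))\frac{8r\ln\sigma}{\sqrt3}\leq(2\sqrt3+o(1))\,U^*.
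\]
\end{Theorem}
\later

The corresponding ratio in \cite{AJ} is $16\sqrt3<27.8$, for $r\sigma^2=1$.

\section{Analysis of the Best Responses}\label{sec:br}
Assume the hypotheses of Theorem~\ref{thm1}, and put $R=2\sqrt{2\ln\sigma}+2$. We use freely that
\[
R>8.75,\quad x_1^\Q>R+3,\quad \phi(R-2)=\frac{\sigma^{-4}}{\sqrt{2\pi}},\quad \frac{1}{4\sigma^2}\leq\eps\leq r\leq\frac1{\sigma^{2}},\quad \sigma^{-4}\leq4r^2 .
\]
Let $\bar A^m\supset A^m$ be defined like $A^m$, except that $f$ is only nondecreasing, smoothness is dropped, and the slope bounds refer to difference quotients on each core. Fix $f\in\bar A^m$, and let $g$ be given by \eqref{bayes}. Define
\[
p_k=\Prob[\theta\in C_k],\quad e_k=\E[\theta|C_k],\quad v_k=\Var[\theta|C_k],\quad \mu_k=\E[X|C_k].
\]
The first lemma concerns only the prior.

\begin{Lemma}\label{cells}
For all $k$:
\begin{enumerate}
\item[i)] $\Prob[\theta\in B_j]\leq20^{|j-k|}p_k$ for $j\neq k$, and $3\leq v_k\leq0.079\sigma^2$.
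\item[ii)] $|e_k-c_k^\Q|\leq2.9-2.8v_k/\sigma^2$.
\item[iii)] $\phi_\sigma(\theta)\leq p_m\sigma^{-50}e^{-(\theta-c_m)^2/(2\sigma^2)}$ for $\theta\geq T$.
\end{enumerate}
\end{Lemma}
\later

The function $f(\theta)-r\theta$ is $(r\eps/2)$-Lipschitz on $C_k$, and $|e_k-c_k|\leq5.8$. Hence
\begin{equation}\label{mu}
|\mu_k-f(e_k)|\leq\tfrac12r\eps\sqrt{v_k}\leq0.3r^2v_k,\qquad|\mu_k-c_k|\leq10^{-4}.
\end{equation}
Since $x_m^\Q+3<0.28\sigma$, Properties~\ref{p2} and~\ref{p3} show that the actions form tight, well-separated clusters:
\begin{equation}\label{geom}
\begin{gathered}
2R+0.2\leq c_{k+1}-c_k\leq0.56\sigma-0.2,\qquad |X-\mu_k|\leq0.002\ \text{ on }B_k\ \ (|k|<m),\\
X\geq\mu_m-0.002\ \text{ on }B_m,\qquad X\leq\mu_m+\tfrac12\ \text{ on }C_m .
\end{gathered}
\end{equation}

Now fix $k$ and center everything at $\mu_k$. Write $C$ for the event $\theta\in C_k$, let $Y=X-\mu_k$, and let $\E_t$ be expectation given $s=\mu_k+t$. Given $C$, the variable $Y$ is centered and bounded by $\frac12$, with variance $V\leq\bar r^2v_k\leq0.08\eps$. Split the follower's response as
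\[
u(t)=g(\mu_k+t)-\mu_k=u_0(t)+u_1(t),\qquad u_0=\E_t[Y\one_C],\quad u_1=\E_t[Y\one_{C^c}].
\]
Parts i) and ii) below are the two integral estimates. Part iii) gives crude growth bounds.

\begin{Lemma}\label{follower}
Let $\tau=\max\{|t|,|Y|/2,R\}$.
\begin{enumerate}
\item[i)] $\int u_0^2\,\phi\,dt\leq(1.07V)^2$.
\item[ii)] $\int\E_t[e^{2\tau}\one_{C^c}]\,\phi(t)\,dt\leq15\sigma^{-4}$.
\item[iii)] $|u(t)|\leq2|t|+3$. If $k=m$, then also $u(t)\leq0.011+\max\{t,0\}/1000$.
\end{enumerate}
\end{Lemma}
\later

It follows that $J$ is almost a parabola on each \emph{window} $W_k=[\mu_k-0.6,\mu_k+0.6]$, and is large elsewhere.

\begin{Lemma}\label{loss}
The function $J$ is smooth and even, and has the following properties.
\begin{enumerate}
\item[i)] $|J''-2|\leq0.9\eps$ on $W_k$, $J(\mu_k)\leq r^2$, and $|J'(\mu_k)|\leq2.7r^2v_k$.
\item[ii)] $J\geq0.1$ between consecutive windows.
\item[iii)] $J(\mu_m+z)\geq0.96z^2$ for $z\geq0.6$.
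\end{enumerate}
\end{Lemma}
\later

The leader is thus choosing among finitely many near-parabolas, and her response can be read off.

\begin{Lemma}\label{leader}
The best response operator maps $\bar A^m$ into $A^m$.
\end{Lemma}
\later

\section{Conclusions}
For $\sigma\geq300$ and $\frac12\leq r\sigma^2\leq1$, the invariance of slopey quantizers with well-separated levels rests on two integral bounds for the follower's estimate. The same bounds show that every equilibrium in the class is a local minimum under uniformly small perturbations, odd or not. As $\sigma\to\infty$, the best of these equilibria costs at most $2\sqrt3+o(1)$ times the optimum.

\appendix
We first record three facts about the truncated normal law. For an interval $B$ with endpoints $b<b'$, let $p(B)$ be its probability, and let $e(B)$ and $v(B)$ be the mean and variance of $\theta$ given $B$. The mean is increasing in both endpoints. Integration by parts gives
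\begin{equation}\label{T1}
p\,(1-v/\sigma^2)=(e-b)\phi_\sigma(b)+(b'-e)\phi_\sigma(b'),
\end{equation}
where the last term is absent if $b'=\infty$. Next,
\begin{equation}\label{T2}
\frac{d}{dz}e(B+z)=1-\frac{v(B+z)}{\sigma^2},\qquad\Big|\frac{d}{dz}v(B+z)\Big|\leq\frac{2v(B+z)}{\sigma}.
\end{equation}
Indeed, a shift of $B$ amounts to tilting the density by $e^{-z\theta/\sigma^2}$. This gives the first formula, and shows that the derivative of $v$ is $-\operatorname{Cov}(\xi,\xi^2)/\sigma^2$, where $\xi=\theta-e$. The Brascamp--Lieb inequality $\Var[F(\theta)|B]\leq\sigma^2\E[F'(\theta)^2|B]$ \cite{BL} gives $\Var\xi^2\leq4\sigma^2v$, and Cauchy--Schwarz completes \eqref{T2}.

By \eqref{T2}, the mean excess $x(b)=e([b,\infty))-b$ is decreasing. Therefore $\E[(\theta-b)^2|\theta\geq b]=2\int_b^\infty x(y)\Prob[\theta\geq y|\theta\geq b]\,dy\leq2x(b)^2$, that is,
\begin{equation}\label{T3}
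v([b,\infty))\leq x(b)^2 .
\end{equation}

\pf{Lemma~\ref{base}}
Scale to $\sigma=1$ and drop the superscript.

i) For $1\leq k<m$, let $B_k$ have midpoint $a$, half-length $w$ and centroid $a-d$, so that $x_k=w-d$ and $x_{k+1}=w+d$. The number $d$ is the mean of the increasing function $t\tanh(at)$ under the density on $[0,w]$ proportional to $\cosh(at)e^{-t^2/2}$. Removing the decreasing factor $e^{-t^2/2}$ raises this mean. Hence
\[
0\leq d/w\leq\coth(aw)-1/(aw)\leq\tanh(aw/3).
\]
With $y=2aw/3$, the last inequality is equivalent to the classical $3y\leq2\sinh y+\tanh y$, which holds because $2\cosh y+\cosh^{-2}y\geq3$. Thus $1\leq x_{k+1}/x_k\leq e^{2aw/3}=e^{(b_{k+1}^2-b_k^2)/6}$, as claimed.

ii) Let $y_k=x_ke^{-b_k^2/6}$, which is nonincreasing. Expanding the exponent about $b_k$ gives
\begin{equation}\label{sum}
2y_me^{-x_m^2/6}\leq\int_{c_{k-1}}^{c_k}e^{-t^2/6}dt\leq2y_1\frac{\sinh(b_kx_k/3)}{b_kx_k/3}.
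\end{equation}
Summing the left inequality yields $2mx_me^{-(b_m^2+x_m^2)/6}\leq\sqrt{3\pi/2}<2.18$. Here $x_m=x(b_m)\leq x(0)<0.8$, and $x(3.2)=\phi(3.2)/\bar\Phi(3.2)-3.2\in(0.2695,0.27)$. If $b_m\leq3.2$, the left side would be at least $50\cdot0.2695\,e^{-1.72}>2.4$. So $b_m>3.2$, $x_m<0.27$ and $c_m>2\sqrt3$. The same inequality forces $b_m\to\infty$ as $m\to\infty$. Since $c_m=\phi(b_m)/p(B_m)$, \eqref{T1} and \eqref{T3} give $1-x_m^2\leq c_mx_m\leq1$.

iii) Since $b_kx_k\leq1$, the last fraction in \eqref{sum} is below $1.02$. Thus $2.04\,mx_1\geq\int_0^{2\sqrt3}e^{-t^2/6}dt>2.07$, and $x_1>0.04$ when $m=25$. As $m\to\infty$ we have $x_m\leq1/c_m\to0$, so the fraction tends to $1$ uniformly over the intervals that meet a fixed $[0,a]$. Hence $\liminf2mx_1\geq\int_0^ae^{-t^2/6}dt$ for every $a$.\done

\pf{Lemma~\ref{cells}}
By symmetry take $k\geq0$. We first work with $B_k$ in place of $C_k$. Its finite endpoints are within $\delta=2.9+0.1r$ of those of $B_k^\Q$. By Lemma~\ref{base} and \eqref{T3}, $v(B_k^\Q)\leq(0.27\sigma)^2$ and $v(B_k)\leq(x_m^\Q+3)^2\leq(0.28\sigma)^2$.

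Put $w_k=x_k^\Q\phi_\sigma(b_k^\Q)$, with $w_0=w_1$ and $w_{m+1}=0$. By \eqref{T1}, $p(B_k^\Q)/(w_k+w_{k+1})\in[1,1.08]$. Within distance $3$ of $b_k^\Q$, the density is at most $e^{3/x_m^\Q}\phi_\sigma(b_k^\Q)\leq1.3w_k/11.75$. So moving that endpoint by $\delta$ transfers mass at most $0.33w_k$, and
\begin{equation}\label{mass}
0.67\leq p(B_k)/(w_k+w_{k+1})\leq1.41 .
\end{equation}
For $k<m$, Lemma~\ref{base} gives $1\leq w_k/w_{k+1}\leq e^{2c_m^\Q x_m^\Q/\sigma^2}\leq e^2$. Adjacent segments therefore have probability ratio at most $(1+e^2)1.41/0.67<18$. Also $\phi_\sigma\leq1.3w_k/11.75$ on all of $B_k$, so the conditional density on $B_k$ is at most $0.166$. A density bounded by $K$ has variance at least $1/(12K^2)$. Hence $v(B_k)>3.02$.

By \eqref{T2}, $v(B_k+z)\geq0.98v(B_k)$ for $|z|\leq3$. The endpoints of $B_k-\delta$ do not exceed those of $B_k^\Q$, so
\[
c_k^\Q\geq e(B_k-\delta)\geq e(B_k)-\delta+0.98\,\delta\, v(B_k)/\sigma^2 .
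\]
Use $B_k+\delta$ for the other direction. As $0.1r\leq0.034v(B_k)/\sigma^2$, we get $|e(B_k)-c_k^\Q|\leq2.9-2.805v(B_k)/\sigma^2$.

For $\theta=c_m+\xi\geq T$ we have $c_m\xi/\sigma^2\geq\sqrt e\,c_m^\Q x_m^\Q/\sigma\geq\sigma\geq50\ln\sigma$. Therefore
\[
\phi_\sigma(\theta)=\phi_\sigma(c_m)e^{-c_m\xi/\sigma^2-\xi^2/(2\sigma^2)}\leq0.166\,p(B_m)\,\sigma^{-50}e^{-\xi^2/(2\sigma^2)}.
\]
So passing from $B_m$ to $C_m$ removes a fraction less than $\sigma^{-40}$ of the mass, and changes the mean and variance by less than $\sigma^{-40}$. The bounds above have room for this, and all three parts follow.\done

\pf{Lemma~\ref{follower}}
Let $L=\phi(t-Y)/\phi(t)=e^{tY-Y^2/2}$. For any $F$, Bayes' rule and Jensen's inequality give
\begin{equation}\label{den}
\E_tF=\E[FL]/\E L,\qquad \E L\geq p_k\E[L|C]\geq p_ke^{-V/2}\geq p_k/1.001 .
\end{equation}

i) By \eqref{den}, $|u_0|\leq1.001|\E[YL|C]|$. Let $Y_1,Y_2$ be independent copies of $Y$ given $C$. They are centered and $|Y_1Y_2|\leq\frac14$, so
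\[
\int\E[YL|C]^2\phi(t)\,dt=\E[Y_1Y_2e^{Y_1Y_2}]=\E[Y_1Y_2(e^{Y_1Y_2}-1)]\leq4(e^{1/4}-1)V^2\leq1.14V^2 .
\]

ii) On $B_j$ we have $|Y|\geq2R|j-k|$, by \eqref{mu} and \eqref{geom}. Split $C^c$ into three events.

If $\theta\notin B_k$ and $|Y|\leq2|t|$, then $\tau=|t|\geq R$. This event contributes at most
\[
2\int_R^\infty e^{2t}\phi(t)\,dt=2e^2\bar\Phi(R-2)\leq0.9\sigma^{-4}.
\]

If $\theta\notin B_k$ and $|Y|>2|t|$, then $\tau=|Y|/2$. Apply \eqref{den} and integrate in $t$ first, using $\int_{|t|<|Y|/2}\phi(t-Y)dt\leq\bar\Phi(|Y|/2)$. We have $e^{2y}\bar\Phi(y)\leq e^2\phi(y-2)/y$, and the right side decreases for $y\geq2$. By Lemma~\ref{cells} i), the contribution is at most
\[
1.001\sum_{n\geq1}2\cdot20^n\,\frac{e^2\phi(nR-2)}{nR}\leq14\sigma^{-4}.
\]

The last event occurs only for $k=\pm m$; say $k=m$ and $\theta\geq T$. There $e^{2\tau}\leq\sigma^4e^{2|t|+|Y|}$ and $|Y|\leq3r(\theta-c_m)+10^{-4}$. By \eqref{den} and Lemma~\ref{cells} iii), the contribution is at most $15\sigma^4\E[e^{3|Y|};\theta\geq T]/p_m\leq\sigma^{-40}$.

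iii) When $|Y|>2|t|+2$ we have $L\leq e^{-|Y|}$. So $|u|\leq2|t|+2+1.001\,\E[|Y|e^{-|Y|}]/p_k$. In the last term, $B_k$ contributes less than $0.4$, and the other segments less than $0.01$ by Lemma~\ref{cells} i).

Now let $k=m$. Write $\E^+$ for expectation given $\theta\geq c_m$, and put $G=X-c_m$. Under this conditioning $0\leq G\leq3r(\theta-c_m)$, and $\theta-c_m$ is stochastically smaller than $\sigma|Z|$. So $G$ is stochastically smaller than $|Z|/100$. For $s=c_m+z$ with $z\geq0$, we have $g(s)-c_m\leq y:=\E^+[G|s]$. Jensen's inequality gives
\[
e^{1000y^2-zy}\leq\E^+[e^{1000G^2-zG}|s]\leq\frac{\E^+e^{1000G^2}}{\E^+e^{-G^2/2}}\leq\sqrt{\frac{1.0001}{0.8}}<e^{0.112}.
\]
Hence $y\leq z/1000+0.0106$. The claim follows from \eqref{mu} and the monotonicity of $g$.\done

\pf{Lemma~\ref{loss}}
Since $g$ is odd and grows at most linearly, $J$ is even and can be differentiated under the integral any number of times.

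i) Write $J(\mu_k+z)=z^2+J_0(z)+J_1(z)$, where
\[
J_0=\int u_0(u_0-2z)\phi(t-z)\,dt,\qquad J_1=\int u_1(u_1+2u_0-2z)\phi(t-z)\,dt .
\]
Let $|z|\leq0.6$. Direct computation gives
\[
\int\frac{\phi'(t-z)^2}{\phi(t)}dt=e^{z^2}(1+z^2)\leq1.4^2,\qquad\int\frac{\phi''(t-z)^2}{\phi(t)}dt=e^{z^2}(2+4z^2+z^4)\leq2.27^2 .
\]
Since $|u_0|\leq\frac12$, Lemma~\ref{follower} i) and Cauchy--Schwarz yield $J_0(0)\leq0.01r^2$ and
\begin{align*}
|J_0'(0)|&\leq\int|u_0|(2+|t|/2)\phi\,dt\leq2.68V,\\
|J_0''(z)|&\leq\int|u_0|\big(4|\phi'(t-z)|+1.7|\phi''(t-z)|\big)dt\leq10.2V\leq0.82\eps .
\end{align*}
For $J_1$, put $\omega=u_1^2+7|u_1|$. Then $\omega\leq\E_t[6\tau^2\one_{C^c}]$, and
\[
|J_1(0)|,\,|J_1'(0)|\leq\int\omega\,(1+|t|)\phi\,dt,\qquad|J_1''(z)|\leq\int\omega\,(1+|t|)^2e^{0.6|t|}\phi\,dt .
\]
For $\tau\geq8.75$ we have $6\tau^2(1+\tau)\leq1.5\cdot10^{-4}e^{2\tau}$ and $6\tau^2(1+\tau)^2e^{0.6\tau}\leq e^{2\tau}$. By Lemma~\ref{follower} ii), the first integral is at most $0.01r^2$ and the second at most $0.001\eps$. Adding the bounds for $J_0$ and $J_1$, and using $v_k\geq3$, proves i).

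ii) If $X$ takes no value in $(\alpha,\beta)$, then $\E[(X-\alpha)(X-\beta)|s]\geq0$. By \eqref{bayes}, this says
\begin{equation}\label{gap}
g'\geq(g-\alpha)(\beta-g).
\end{equation}
Take $\alpha=\mu_k+0.002$ and $\beta=\mu_{k+1}-0.002$, and let $a$ lie between $W_k$ and $W_{k+1}$. Wherever $|g-a|\leq0.4$, both factors in \eqref{gap} exceed $0.19$ and their sum exceeds $17$, so $g'>3$. Thus $\{s:|g(s)-a|\leq0.4\}$ is an interval of length less than $0.3$. It follows that $J(a)\geq0.16(1-0.3\phi(0))>0.1$.

iii) For $z\geq0.6$, Lemma~\ref{follower} iii) gives $\E u(z+Z)\leq0.011+(z+0.4)/1000\leq0.02z$. Hence $J(\mu_m+z)\geq(z-\E u(z+Z))^2\geq0.96z^2$.\done

\pf{Lemma~\ref{leader}}
Minimizers of $\ell(\theta,\cdot)$ exist, are nondecreasing in $\theta$ because $\partial_\theta\partial_a\ell<0$, and satisfy
\begin{equation}\label{foc}
r\theta=ra+(1-r)J'(a)/2 .
\end{equation}
So $\tilde f$ is strictly increasing and unbounded. It is odd because $J$ is even, and we consider only $\theta\geq0$.

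\emph{Fixed points.} By Lemma~\ref{loss} i), $J'$ has a unique zero $\tilde c_k$ in $W_k$. It satisfies $J(\tilde c_k)\leq r^2$ and $|\tilde c_k-\mu_k|\leq1.4r^2v_k<10^{-5}$, and $\tilde c_0=0$. Now $f(e_k)=(1-\lambda)c_k+\lambda e_k$ for some $\lambda\in[\underline r,\bar r]$. So \eqref{mu} and Lemma~\ref{cells} ii) give
\[
|\tilde c_k-c_k^\Q|\leq2.9-2.8\,\underline r\,v_k/\sigma^2+1.7r^2v_k\leq2.9 .
\]

\emph{Slopes.} On $W_k$, the right side of \eqref{foc} has derivative within $0.45\eps$ of $1$. So for $r|\theta-\tilde c_k|\leq\frac12$, equation \eqref{foc} has a unique solution $f_k(\theta)\in W_k$, and this solution minimizes $\ell(\theta,\cdot)$ over $W_k$. The branch $f_k$ is smooth, fixes $\tilde c_k$, and has $\underline r\leq f_k'\leq\bar r$.

\emph{Endpoints.} Let $\tilde c_k\leq\theta\leq\tilde c_{k+1}$. The nearer of these two points costs at most $r(0.28\sigma)^2+r^2<0.08$, so Lemma~\ref{loss} ii) excludes the actions between $W_k$ and $W_{k+1}$. An action to the left of $W_k$ is worse than $\tilde c_k$, because $0.59^2r>r^2$. Likewise an action to the right of $W_{k+1}$ is worse than $\tilde c_{k+1}$. Only $f_k$ and $f_{k+1}$ compete.

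For $j=k,k+1$, the value $\ell_j(\theta)=\ell(\theta,f_j(\theta))$ has derivative $2r(\theta-f_j(\theta))$. Integrating from $\tilde c_j$,
\[
|\ell_j(\theta)-r(1-r)(\theta-\tilde c_j)^2|\leq r^2+\tfrac12r^2\eps(0.56\sigma)^2\leq1.2r^2 .
\]
Thus $\ell_k-\ell_{k+1}$ is strictly increasing, and is within $2.4r^2$ of a linear function that has slope at least $34r$ and vanishes at $(\tilde c_k+\tilde c_{k+1})/2$. So $\tilde f$ switches from $f_k$ to $f_{k+1}$ exactly once, at a point $\tilde b_{k+1}$ within $0.1r$ of this midpoint.

\emph{Tail.} Let $\theta\geq\tilde c_m$. As before, actions to the left of $W_m$ are excluded. Put $\rho=r(\theta-\mu_m)$ and $F(z)=\ell(\theta,\mu_m+z)-r(\theta-\mu_m)^2$. By Lemma~\ref{loss},
\[
F(z)\leq z^2-2\rho z+0.001\quad(|z|\leq0.6),\qquad F(z)\geq0.96z^2-2\rho z\quad(z\geq0.6).
\]
If $\rho\leq0.47$, then $F(z)-F(\rho)\geq(0.6-\rho)^2-0.0154>0$ for $z\geq0.6$, so $\tilde f(\theta)=f_m(\theta)$. This covers the new core, because $0.28\sqrt e<0.462$. If $\rho>0.47$, a minimizer $z$ has $F(z)\leq F(0)\leq0.001$, which forces $z\leq2.1\rho$. In both cases $\tilde f(\theta)\leq\tilde c_m+3r(\theta-\tilde c_m)$.

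These slope and tail bounds make $\tilde c_k$ the only fixed point in its segment. Properties~\ref{p1}--\ref{p3} all hold for $\tilde f$.\done

\pf{Theorem~\ref{thm1}}
For $\sigma\geq300$ we have $2\sqrt{2\ln\sigma}+5<0.04\sigma$, so $25\in M(\sigma)$ by Lemma~\ref{base}. The function equal to $c_k^\Q+r(\theta-c_k^\Q)$ on $B_k^\Q$ lies in $A^m$. Invariance follows from Lemma~\ref{leader}.

Take $f_n\in\bar A^m$, with responses $g_n$ as in \eqref{bayes}, such that $U(f_n,g_n)$ tends to its infimum over $\bar A^m$. By Helly's theorem, along a subsequence the $f_n$ converge pointwise, and their endpoints and fixed points converge. After a change at finitely many points, the limit $f$ lies in $\bar A^m$. By bounded convergence in \eqref{bayes}, $g_n$ converges pointwise to the response $g$ to $f$. By Fatou's lemma, $(f,g)$ attains the infimum.

Let $f^*=\tilde f$, which lies in $A^m$ by Lemma~\ref{leader}, and let $g^*$ be the response to $f^*$. Then
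\[
U(f^*,g^*)\leq U(f^*,g)\leq U(f,g)\leq U(f^*,g^*).
\]
Equality in the first step gives $g=g^*$ almost everywhere, hence everywhere by continuity. So $(f^*,g^*)$ is an equilibrium, and it satisfies ii).\done

\pf{Lemma~\ref{local}}
Let $\eta\leq0.1$ and $\Delta=\ell(\theta,X+h)-\ell(\theta,X)\geq0$. Put $q_h(s)=\E\phi(s-X-h)$ and $K(s,y)=(y-g(s))\phi(s-y)$, so that $\E K(s,X)=0$. The follower's best response to $f+h$ is $g+N/q_h$, where $N(s)=\E\int_X^{X+h}\partial_yK(s,y)\,dy$. Hence
\[
U(f+h,\hat g)-U(f,g)\geq\E\Delta-(1-r)\|N\|^2,\qquad\text{where }\|N\|^2=\int N^2/q_h\,ds .
\]
Split $N=N_0+N_++N_-$ according to whether $|\theta|<T$, $\theta\geq T$ or $\theta\leq-T$. We show that, for small $\eta$,
\begin{equation}\label{two}
(1-r)(1+\tfrac r{10})\|N_0\|^2\leq\E[\Delta;|\theta|<T],\qquad\|N_\pm\|^2\leq\sigma^{-40}\,\E[\Delta;\pm\theta\geq T].
\end{equation}
This suffices, since $\|N\|^2\leq(1+\frac r{10})\|N_0\|^2+2(1+\frac{10}r)(\|N_+\|^2+\|N_-\|^2)$.

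\emph{The cores.} Let $h_0=h\one_{|\theta|<T}$. On $C_k$, both $X$ and $X+h$ lie in $W_k$, and $\partial_a\ell(\theta,X)=0$. So $\Delta\geq(1-0.45r)h_0^2$ by Lemma~\ref{loss} i). It is therefore enough to prove $\|N_0\|^2\leq(1+0.4r)\E h_0^2$.

We have $|N_0|/\sqrt{q_h}\leq\E[|h_0|H_\eta]$, where
\[
H_\eta(s,\theta)=\one_{|\theta|<T}\sup_{|y-X|\leq\eta}|\partial_yK(s,y)|\Big/\Big(\E\inf_{|y-X|\leq\eta}\phi(s-y)\Big)^{1/2}.
\]
Since $X$ is bounded on $|\theta|<T$ and $g$ grows at most linearly, $H_\eta=O(e^{-s^2/8})$ uniformly in $\theta$ and $\eta$. By dominated convergence, $H_\eta\to H_0$ in $L^2(ds\otimes\Prob)$ as $\eta\to0$. On $|\theta|<T$ we have $H_0=|1+w|\phi(s-X)/\sqrt{q_0}$, where $w=(X-g(s))(s-X)$. Also $\E[w|s]=-\Var[X|s]\leq0$. Cauchy--Schwarz given $s$ now yields, uniformly in $h$,
\begin{equation}\label{near}
\|N_0\|^2\leq\E\Big[h_0^2\Big(1+o(1)+\int\E[w^2|s]\,\phi(s-X)\,ds\Big)\Big].
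\end{equation}
For $\theta\in C_k$, the inner integral equals $\int\E_t[w^2]\phi(t-z)dt$ for some $|z|\leq\frac12$, with $w=(Y-u)(t-Y)$ in the notation of Section~\ref{sec:br}. On $C$ we use $|t-Y|\leq|t|+\frac12$ and $\E_t(Y-u)^2\leq\E_tY^2$. On $C^c$ we use $|w|\leq3\tau(4\tau+3)$. Together these give
\[
\E_tw^2\leq(|t|+\tfrac12)^2\,\E_t[Y^2\one_C]+200\,\E_t[\tau^4\one_{C^c}].
\]
By \eqref{den} and the identity $L\phi(t-z)=e^{zY}\phi(t-z-Y)$, the first term integrates to at most $1.001e^{1/4}(\sqrt2+\frac12)^2V\leq0.38r$. Since $200\tau^4e^{\tau/2}\leq3e^{2\tau}$, Lemma~\ref{follower} ii) bounds the integral of the second by $45\sigma^{-4}\leq0.001r$. So \eqref{near} gives the required bound for small $\eta$.

\emph{The far tail.} By symmetry, consider $\theta\geq T$. Here $\ell(\theta,\cdot)$ need not be convex near $X$, so we use a convex envelope. Let $2r\Theta$ be the right derivative of the convex envelope of $\psi(a)=ra^2+(1-r)J(a)$. Since $X$ minimizes $\psi(a)-2r\theta a$, the envelope touches $\psi$ at $X$ and has subgradient $2r\theta$ there. With $I$ the interval between $X$ and $X+h$, it follows that
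\[
\Delta\geq2r\int_I|\Theta(y)-\theta|\,dy .
\]
Let $\kappa(y)=\|\partial_yK(\cdot,y)\|$, and let $P(y)$ be an upper bound for $\phi_\sigma(\theta)$ over those $\theta\geq T$ for which $y\in I$. For every $\lambda>0$ we have $\kappa\leq|\Theta-\theta|/\lambda+\kappa\one_{|\Theta-\theta|\leq\lambda\kappa}$. So Minkowski's inequality and Fubini's theorem give
\begin{equation}\label{far}
\|N_+\|\leq\E\Big[\int_I\kappa\,dy;\,\theta\geq T\Big]\leq\frac{\E[\Delta;\theta\geq T]}{2r\lambda}+2\lambda\int\kappa^2P\,dy .
\end{equation}

Put $\zeta=|y-\mu_m|+1$ and $x=|s-y|$. Lemma~\ref{follower} iii) gives $|\partial_yK|\leq3\zeta(1+x)^2\phi(x)$, and the core $C_m$ alone gives $q_h(s)\geq p_m\phi(x+\zeta)$. Using $(x+\zeta)^2\leq\frac32x^2+3\zeta^2$, we obtain
\[
\kappa^2\leq\frac{9\zeta^2e^{3\zeta^2/2}}{p_m\sqrt{2\pi}}\int(1+|t|)^4e^{-t^2/4}dt\leq\frac{900\,e^{2\zeta^2}}{p_m}.
\]
If $y\in I$, then $\zeta\leq3r(\theta-c_m)+1.2$, so $3\zeta^2\leq(\theta-c_m)^2/(2\sigma^2)+9$. By Lemma~\ref{cells} iii) we may take $P=p_m\sigma^{-50}e^{9-3\zeta^2}$, and then $\int\kappa^2P\,dy\leq\sigma^{-47}$. Optimizing $\lambda$ in \eqref{far} gives $\|N_+\|^2\leq4r^{-1}\sigma^{-47}\E[\Delta;\theta\geq T]$. This completes \eqref{two}.\done

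\pf{Lemma~\ref{upper}}
For every $k$, Lemma~\ref{loss} i) and \eqref{mu} give $\ell(\theta,f(\theta))\leq\ell(\theta,\mu_k)\leq r(|\theta-c_k^\Q|+3)^2+r^2$. Choose the nearest level $c_k^\Q$, take expectations, and apply Minkowski's inequality.\done

\pf{Lemma~\ref{lower}}
Fix $0<\beta<4$ and put $d=\beta\sqrt{\ln\sigma}$. For any measurable $g$ and any actions $a,a'$,
\[
J(a)+J(a')\geq\frac{(a-a')^2}{2}\int\min\{\phi(s-a),\phi(s-a')\}\,ds=(a-a')^2\,\bar\Phi\Big(\frac{|a-a'|}2\Big).
\]
For large $\sigma$ we have $\bar\Phi(d/2)=\sigma^{-\beta^2/8+o(1)}>2rd^2$. So no two points of $S=\{a:J(a)\leq rd^2\}$ are at a distance in $[1,d]$. Let $\Gamma$ be a maximal subset of $S$ with gaps larger than $d$. Every point of $S$ is then within $1$ of $\Gamma$.

By unimodality, $\sum_{\gamma\in\Gamma}\phi_\sigma(\gamma+z)\leq1/d+1/\sigma$ for all $z$. Hence $\Prob[\dist(\theta,S)\leq y]\leq2(y+1)(1/d+1/\sigma)$. Every action $a$, in $S$ or not, has $\ell(\theta,a)\geq r\min\{\dist(\theta,S),d/2\}^2$. Therefore
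\[
U^*\geq r\int_0^{d/2}2y\Big(1-2(y+1)\Big(\frac1d+\frac1\sigma\Big)\Big)dy=(1-o(1))\frac{rd^2}{12}.
\]
Now let $\beta\uparrow4$.\done

\pf{Theorem~\ref{thm2}}
Local optimality is Lemma~\ref{local}. Fix $0<\beta<1$ and take $m=\lfloor\beta\sqrt{3\pi}\,\sigma/(8\sqrt{\ln\sigma})\rfloor$. By Lemma~\ref{base} iii), $x_1^\Q\geq(\beta^{-1}-o(1))\,2\sqrt{2\ln\sigma}$, so $m\in M(\sigma)$ for large $\sigma$. By \eqref{PD}, $D_m\sim8\ln\sigma/(\sqrt3\beta^2)$. Apply Lemma~\ref{upper} and let $\beta\uparrow1$ to get the first inequality. The second follows from Lemma~\ref{lower}.\done

\pf{Remark~\ref{rem}}
Choose a bounded $f_0\in A^m$ that is smooth and strictly increasing on all of $B_m$. For large $n$, the function $f_n=f_0+\operatorname{sgn}(\theta)\one_{|\theta|>n}$ lies in $A^m$ and takes no value in $(f_0(n),f_0(n)+1)$. The responses $g_n$ are uniformly bounded and converge pointwise to $g_0<\sup f_0$. So the points $s_n$ defined by $g_n(s_n)=f_0(n)+\frac12$ tend to infinity.

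By \eqref{gap}, $g_n(s_n+1)-g_n(s_n)\geq0.2$, so $G_n=g_n*\phi$ has $G_n'(s_n)\geq0.2\phi(1)$. The $G_n$ are uniformly bounded. Two uses of the mean value theorem therefore give points $a_n=s_n-O(1)$ with $\inf_nG_n''(a_n)>0$. Since $J_n(a)=a^2-2aG_n(a)+(g_n^2*\phi)(a)$, we get
\[
J_n''(a_n)=-2a_nG_n''(a_n)+O(1)\to-\infty .
\]
Fix $n$ with $J_n''(a_n)<-1$ and $a_n>c_m+1$. By dominated convergence, the first inequality survives if the unit steps of $f_n$ are replaced by sufficiently steep smooth ones. The resulting strategy lies in $A^m$ and is smooth on all of $B_{\pm m}$. Its best response never takes the value $a_n$, because $\partial_a^2\ell<0$ there. That response is increasing and unbounded, so it jumps over $a_n$ inside its last segment.\done

\begin{thebibliography}{99}
\bibitem{Wit} H.~S. Witsenhausen, ``A counterexample in stochastic optimum control,'' \emph{SIAM J. Control}, vol.~6, pp. 131--147, 1968.
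\bibitem{MS} S.~Mitter and A.~Sahai, ``Information and control: Witsenhausen revisited,'' \emph{Lecture Notes in Control and Information Sciences}, vol. 241, pp. 281--293, 1999.
\bibitem{GPS} P.~Grover, S.~Y. Park, and A.~Sahai, ``Approximately optimal solutions to the finite-dimensional Witsenhausen counterexample,'' \emph{IEEE Trans. Automat. Control}, vol.~58, pp. 2189--2204, 2013.
\bibitem{BPZ} M.~Baglietto, T.~Parisini, and R.~Zoppoli, ``Numerical solutions to the Witsenhausen counterexample by approximating networks,'' \emph{IEEE Trans. Automat. Control}, vol.~46, pp. 1471--1477, 2001.
\bibitem{LLH} J.~T. Lee, E.~Lau, and Y.-C. Ho, ``The Witsenhausen counterexample: A hierarchical search approach for nonconvex optimization problems,'' \emph{IEEE Trans. Automat. Control}, vol.~46, pp. 382--397, 2001.
\bibitem{WV} Y.~Wu and S.~Verd\'u, ``Witsenhausen's counterexample: A view from optimal transport theory,'' in \emph{Proc. 50th IEEE Conf. Decision and Control}, 2011, pp. 5732--5737.
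\bibitem{LL} Y.~Lu and T.~Li, ``Linear optimality in the Witsenhausen's counterexample,'' arXiv:2610.25853.
\bibitem{ET} S.~R. Etesami and B.~Touri, ``Witsenhausen's counterexample: The optimal controller is either linear or has no closed form,'' arXiv:2612.45026.
\bibitem{QSDL} T.~Quartz, I.~O. Shevchenko, H.~De~Sterck, and J.~Liu, ``Optimal transport, signaling structure and global bounds for Witsenhausen's counterexample,'' arXiv:2612.29310.
\bibitem{AJ} A.~Ajorlou and A.~Jadbabaie, ``Local optimality of almost piecewise-linear quantizers for Witsenhausen's problem,'' arXiv:1604.03806.
\bibitem{IS} Yu.~I. Ingster and I.~A. Suslina, \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.
\bibitem{LeCam} L.~Le~Cam, ``Convergence of estimates under dimensionality restrictions,'' \emph{Ann. Statist.}, vol.~1, pp. 38--53, 1973.
\bibitem{Lloyd} S.~Lloyd, ``Least squares quantization in PCM,'' \emph{IEEE Trans. Inform. Theory}, vol.~28, pp. 129--137, 1982.
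\bibitem{Tru} A.~V. Trushkin, ``Sufficient conditions for uniqueness of a locally optimal quantizer for a class of convex error weighting functions,'' \emph{IEEE Trans. Inform. Theory}, vol.~28, pp. 187--198, 1982.
\bibitem{PD} P.~F. Panter and W.~Dite, ``Quantization distortion in pulse-count modulation with nonuniform spacing of levels,'' \emph{Proc. IRE}, vol.~39, pp. 44--48, 1951.
\bibitem{GL} S.~Graf and H.~Luschgy, \emph{Foundations of Quantization for Probability Distributions}, Lecture Notes in Mathematics, vol. 1730. Springer, 2000.
\bibitem{BL} H.~J. Brascamp and E.~H. Lieb, ``On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation,'' \emph{J. Funct. Anal.}, vol.~22, pp. 366--389, 1976.
\end{thebibliography}
\end{document}
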